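\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\problem}[2]{\begin{center}\fbox{\begin{minipage}{0.7\textwidth}
\small\textbf{#1}\quad #2\end{minipage}}\end{center}}

\title{Assortment Planning with Sponsored Products: A Lossless Reduction and a
Deterministic Knapsack Scheme Quasi-Polynomial in $1/\epsilon$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online retailers must show sponsored products in reserved positions while filling the rest of the page with organic products. Tang, Cai, Yuan and Han studied this problem under the multinomial logit model with position-dependent weights and a downward-closed constraint on the organic products. They showed that a $\beta$-approximation for the organic subproblem gives a $\beta/(\beta+1)$-approximation overall, which yields ratios of about $1/3$ for a partition matroid and $1/4$ for a knapsack. We show that no loss is necessary. An algorithm with ratio $\beta$ for the organic subproblem, valid for every no-purchase weight, gives ratio $\beta$ overall. As a consequence, the problem is solvable exactly in polynomial time under any single matroid constraint. Under a single knapsack constraint, we give a deterministic $(1-\epsilon)$-approximation that never exceeds the capacity. Its running time is $2^{O(\log^3(2/\epsilon))}$ times a fixed polynomial in the input length. The best published scheme that we know to apply has a factor exponential in $1/\epsilon$.
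\end{abstract}

\section{Introduction}

A product page on an e-commerce platform mixes two kinds of products. Sponsored products have won an auction and must appear in positions acceptable to their advertisers. Organic products are chosen by the platform, often subject to a budget or a diversity requirement. Both kinds compete for the same consumer, so the best decision about one depends on the decision about the other.

\citet{tang} modeled this interaction with the Multinomial Logit (MNL) model, allowing the weight of a product to depend arbitrarily on its position. They solved the problem exactly when the organic products are unconstrained. For a downward-closed constraint, their main theorem turns a $\beta$-approximation for an organic subproblem into a $\beta/(\beta+1)$-approximation. Even an exact solution of the subproblem thus guarantees only half of the optimal revenue. With their algorithms for the subproblem, the ratios are about $1/3$ under a partition matroid constraint and about $1/4$ under a knapsack constraint. This leaves the following question:

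\medskip
\emph{How much of this loss is necessary, and how quickly can a platform get close to the optimal revenue?}
\medskip

Earlier work answers parts of this question when there are no sponsored products. The MNL problem is tractable without constraints \citep{talluri}, with a cardinality constraint \citep{rusme}, and with totally unimodular constraints, which include position assignment \citep{davis}. With a knapsack constraint and no position effects, it is NP-hard and has a fully polynomial scheme \citep{desir}. With both a knapsack and position effects, linearizing the objective gives a budgeted matching problem. \citet{berger} gave an approximation scheme for that problem, and \citet{dks} reduced the running time to $2^{O(\epsilon^{-2}\log(1/\epsilon))}\poly(b)$, where $b$ is the input length. We know of no better published bound that covers our setting. For an additive objective over one matroid with a budget, the recent scheme of \citet{dss} is also exponential in $1/\epsilon$.

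We prove three results in the model of \citet{tang}.
\begin{itemize}
\item For every downward-closed constraint, a $\beta$-approximation algorithm for the organic subproblem, valid for every positive no-purchase weight, gives a $\beta$-approximation for the whole problem (Theorem~\ref{thm:reduction}). The two problems therefore have the same approximability.
\item Under one matroid constraint, given by an independence oracle, an optimal assortment can be found in polynomial time (Theorem~\ref{thm:matroid}).
\item Under one knapsack constraint, a feasible $(1-\epsilon)$-approximate assortment can be found deterministically in time $2^{O(\log^3(2/\epsilon))}\poly(b)$ (Theorem~\ref{thm:knapsack}). All numbers may be encoded in binary.
\end{itemize}

The first two results use the parametric method for ratios \citep{dinkelbach,megiddo}, whose approximate form goes back to \citet{hashizume}. The additional observation is that the sponsored products, together with their revenue, can be absorbed into the no-purchase weight.

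The third result takes most of the work. We reduce the problem to an instance of size polynomial in $1/\epsilon$ and solve that instance exactly, without enumerating its solutions. The reduction draws on the Lagrangian approach of \citet{berger} and the representative edges of \citet{dks}. The exact algorithm combines three known tools: the exterior-algebra bound on representative families \citep{lovasz,fomin}, the container method \citep{balogh,saxton}, and the isolation of matchings \citep{mvv,fgt}. Applying the first two to a system of matrices or to its dual lets us decide a constant fraction of the remaining products in each round.

\section{Preliminaries and Problem Statement}

Let $\cS$ and $\cO$ be the sets of sponsored and organic products. The positions are divided into reserved positions $\mathcal{R}$, with $|\mathcal{R}|=|\cS|$, and organic positions $\cP$. Product $i$ earns revenue $r_i\ge 0$.

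\subsection{Choice model}

Product $i$ has weight $w(i,t)\ge0$ in position $t$, and the no-purchase option has weight $w_0>0$. A consumer picks an option with probability proportional to its weight. For a set $X$ of product--position pairs, write
\[
w(X)=\sum_{(i,t)\in X}w(i,t),\qquad a(X)=\sum_{(i,t)\in X}r_i\,w(i,t).
\]
Displaying $X$ earns $a(X)/(w_0+w(X))$ in expectation. All data are rational, and after scaling we assume that they are integers. We write $b$ for the length of the input.

\subsection{Feasible assortment}

A \emph{sponsored placement} $\sigma$ is a perfect matching between $\cS$ and $\mathcal{R}$ that puts each $i\in\cS$ in its set $\mathcal{R}_i$ of valid positions. We assume that one exists. An \emph{organic placement} $M$ is a matching between $\cO$ and $\cP$, and $\cO(M)$ is the set of products it uses. Organic positions may stay empty. We are given a nonempty downward-closed family $\cI\subseteq2^{\cO}$, and $M$ is \emph{feasible} if $\cO(M)\in\cI$.

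\subsection{Problem formulation}

We keep the labels of \citet{tang} for the two problems in their main theorem. The first is the whole problem.
\problem{P.2}{$\displaystyle\max_{\sigma,M}\ f(\sigma,M)=\frac{a(\sigma)+a(M)}{w_0+w(\sigma)+w(M)}$\quad subject to $\cO(M)\in\cI$.}
The second is the organic subproblem, with a rational no-purchase weight $u>0$.
\problem{P.5}{$\displaystyle\max_{M}\ g_u(M)=\frac{a(M)}{u+w(M)}$\quad subject to $\cO(M)\in\cI$.}
An algorithm for \textbf{P.5} takes $u$ as part of its input, as the algorithms of \citet{tang} do. Let $(\sigma^*,M^*)$ be an optimal solution of \textbf{P.2}, with value $f^*$.

\section{Optimal Reduction}

For each revenue target $\lambda>0$ we build one candidate assortment $(\sigma_\lambda,M_\lambda)$.

\medskip\noindent
Step 1: Compute a sponsored placement $\sigma_\lambda$ that minimizes $w(\sigma)-a(\sigma)/\lambda$. This is a minimum weight perfect matching problem. Put
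\[
u_\lambda=w_0+w(\sigma_\lambda)-a(\sigma_\lambda)/\lambda .
\]

\noindent
Step 2: If $u_\lambda\le0$, let $M_\lambda=\emptyset$. Otherwise, let $M_\lambda$ be a $\beta$-approximate solution of \textbf{P.5} with $u=u_\lambda$.

\medskip
The second candidate of \citet{tang} corresponds to $\lambda=\infty$, which ignores the sponsored revenue.

\begin{lemma}\label{lem:target}
If $0<\lambda\le f^*$, then $f(\sigma_\lambda,M_\lambda)\ge\min\{\lambda,\beta f^*\}$.
\end{lemma}
\begin{proof}
If $u_\lambda\le0$, then $a(\sigma_\lambda)\ge\lambda(w_0+w(\sigma_\lambda))$, so $f(\sigma_\lambda,\emptyset)\ge\lambda$. Suppose that $u_\lambda>0$. By the choice of $\sigma_\lambda$ and because $\lambda\le f^*$,
\[
u_\lambda\le w_0+w(\sigma^*)-\frac{a(\sigma^*)}{\lambda}
\le w_0+w(\sigma^*)-\frac{a(\sigma^*)}{f^*}
=\frac{a(M^*)}{f^*}-w(M^*).
\]
Hence $g_{u_\lambda}(M^*)\ge f^*$, and so $g_{u_\lambda}(M_\lambda)\ge\beta f^*$. With $v=\min\{\lambda,\beta f^*\}$ we obtain
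\[
a(M_\lambda)\ge v\,(u_\lambda+w(M_\lambda))
=v\,(w_0+w(\sigma_\lambda)+w(M_\lambda))-\frac{v}{\lambda}\,a(\sigma_\lambda).
\]
Since $v\le\lambda$ and $a(\sigma_\lambda)\ge0$, this gives $f(\sigma_\lambda,M_\lambda)\ge v$.
\end{proof}

\noindent\textbf{Putting it all together.}
Let $D$ be the sum of $w_0$ and all weights $w(i,t)$. Start with $\mathit{lo}=0$, $\mathit{hi}=1+\max_i r_i$, and any assortment $(\sigma,\emptyset)$. In each round, build the candidate for $\lambda=(\mathit{lo}+\mathit{hi})/2$. If its revenue is at least $\lambda$, set $\mathit{lo}=\lambda$. Otherwise the round \emph{fails}, and we set $\mathit{hi}=\lambda$. Stop when $\mathit{hi}-\mathit{lo}<D^{-2}$, and return the best assortment seen.

\begin{theorem}\label{thm:reduction}
Let $\cI$ be downward closed and let $\beta\in(0,1]$. Given a $\beta$-approximation algorithm for \textbf{P.5}, we can compute a $\beta$-approximate solution of \textbf{P.2} with polynomially many calls to it and polynomial additional time. The calls differ only in $u$.
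\end{theorem}
\begin{proof}
The number of rounds and the lengths of all numbers are polynomial in $b$. If a round with $\lambda\le f^*$ fails, then its candidate has revenue at least $\beta f^*$ by Lemma~\ref{lem:target}. Otherwise $\mathit{hi}>f^*$ throughout. The best revenue seen is always at least $\mathit{lo}$, so at the end it exceeds $f^*-D^{-2}$. All values of $f$ are fractions with denominator at most $D$, so this revenue equals $f^*$.
\end{proof}

The ratio cannot be improved in general, because \textbf{P.5} is the case $\cS=\emptyset$ of \textbf{P.2}.

\medskip\noindent\textbf{Discussion on matroid constraints.}
Consider the following linear problem, with arbitrary profits $p(i,t)\ge0$.
\problem{Q.1}{$\displaystyle\max_M\ p(M)=\sum_{(i,t)\in M}p(i,t)$\quad subject to $\cO(M)\in\cI$.}
By Lemma~\ref{lem:linear} (in the appendix), an approximation ratio for \textbf{Q.1} carries over to \textbf{P.5}.

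\begin{theorem}\label{thm:matroid}
If $\cI$ is the family of independent sets of a matroid, given by an independence oracle, then \textbf{P.2} can be solved exactly in polynomial time.
\end{theorem}
\begin{proof}
The subsets of $\cO\times\cP$ whose products are distinct and form a set in $\cI$ are the independent sets of a matroid, obtained by replacing each product with parallel copies. The subsets whose positions are distinct form a partition matroid. Thus \textbf{Q.1} is a weighted matroid intersection problem, which is solvable in polynomial time \citep[Chapter~41]{schrijver}. Apply Lemma~\ref{lem:linear} and Theorem~\ref{thm:reduction} with ratio $1$.
\end{proof}

\section{Extension: Incorporating a knapsack constraint on organic products}

Now each organic product has an integer cost $c_i\ge0$, and $\cI$ consists of the sets of total cost at most an integer $C\ge0$. Write $c(M)$ for the cost of $\cO(M)$. We view the product--position pairs as the edges of a bipartite graph, where a missing edge is equivalent to one of profit zero. Then \textbf{Q.1} takes the following form.
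\problem{Q.2}{$\max\ p(M)$ over all matchings $M$,\quad subject to $c(M)\le C$.}
Section~\ref{sec:leading} solves a problem about determinants. Section~\ref{sec:exact} uses it to solve \textbf{Q.2} exactly when the profits are small. Section~\ref{sec:approx} reduces the general case to that one.

\subsection{Listing the leading sets of a system of matrices}\label{sec:leading}

Let $U$ be an ordered set of $n$ elements. In this subsection, costs are integers of either sign, and distinct subsets of $U$ have distinct total costs. A \emph{system} consists of $m\ge2$ integer matrices $A_1,\dots,A_m$, each with $d\le n$ rows and with columns indexed by $U$. Write $A_h[B]$ for the submatrix with column set $B$. For a $d$-set $B\subseteq U$, define
\[
\phi(B)=\big(\det A_1[B],\dots,\det A_m[B]\big)\in\mathbb{Q}^m .
\]
We call $B$ \emph{leading} if $\phi(B)$ is not in the span of the vectors $\phi(B')$ of the cheaper $d$-sets $B'$. Such greedy bases of a coefficient space also appear in polynomial identity testing \citep{agks}. Our goal is a short list that contains every leading set.

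\begin{lemma}\label{lem:dual}
(a) A leading set $B\subseteq\Gamma\subseteq U$ remains leading when the system is restricted to the columns in $\Gamma$.
(b) If $0<d<n$, we can compute in polynomial time a system of $m$ matrices with $n-d$ rows whose leading sets, for the costs $-c$, are the complements of the original leading sets.
\end{lemma}
\begin{proof}
Part (a) holds because restriction only removes competitors of $B$.

For (b), suppose first that $A_h$ has rank $d$, and let the rows of $A_h^*$ be integer vectors that form a basis of its kernel. Complementary minors of orthogonal complements are proportional. That is,
\[
\det A_h^*[U\setminus B]=\gamma_h\,\mathrm{sgn}(B)\,\det A_h[B]\quad\text{for all $d$-sets $B$},
\]
where $\gamma_h\ne0$ and $\mathrm{sgn}(B)=\pm1$ depends only on $B$. If $A_h$ has smaller rank, the same identity holds with $A_h^*=0$ and $\gamma_h=1$. So, up to sign, the new vector of $U\setminus B$ is the image of $\phi(B)$ under one invertible linear map. The order of the sets is unchanged, because $-c(U\setminus B)=c(B)-c(U)$.
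\end{proof}

Put $\ell=\lfloor\log_{3/2}m\rfloor+1$, and assume for the next two lemmas that $\ell\le d$. For an $\ell$-set $J$, let $\psi(J)$ be the vector of all $\ell\times\ell$ minors of $A_1[J],\dots,A_m[J]$. Let $\cF$ consist of the $\ell$-sets $J$ for which $\psi(J)$ is not in the span of the vectors of the cheaper $\ell$-sets. The next lemma is the representative family argument of \citet{lovasz} and \citet{fomin}, applied to all $m$ matrices at once.

\begin{lemma}\label{lem:shadow}
We have $|\cF|\le m\binom d\ell$, and every $\ell$-subset of a leading set belongs to $\cF$.
\end{lemma}
\begin{proof}
The vectors $\psi(J)$ with $J\in\cF$ are linearly independent and have $m\binom d\ell$ coordinates. This proves the bound.

Let $B$ be leading, and suppose that an $\ell$-set $J\subseteq B$ satisfies $\psi(J)=\sum_{J'}\mu_{J'}\psi(J')$, where each $J'$ is cheaper than $J$. Put $K=B\setminus J$. Laplace expansion along the first $\ell$ columns gives, for every $h$,
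\[
\det\big(A_h[J]\mid A_h[K]\big)=\sum_{J'}\mu_{J'}\det\big(A_h[J']\mid A_h[K]\big).
\]
If $J'$ meets $K$, its determinant has a repeated column and vanishes. Otherwise it equals $\pm\det A_h[J'\cup K]$, with a sign independent of $h$, and $J'\cup K$ is cheaper than $B$. So $\phi(B)$ is spanned by vectors of cheaper sets, a contradiction.
\end{proof}

A leading set thus accounts for at least a $1/m$ fraction of $\cF$. We use this to trap it in a set that is not much larger.

\begin{lemma}\label{lem:container}
From $\cF$ we can compute, in time $n^{O(\ell)}$, at most $n^\ell$ subsets of $U$, each of size at most $3d/2$, such that every leading set is contained in one of them.
\end{lemma}
\begin{proof}
For a set $J$ of size $j\le\ell$, define
\[
\rho(J)=|\{F\in\cF: J\subseteq F\}|\Big/\binom{d-j}{\ell-j}.
\]
For every $J$ with $j<\ell$ and $\rho(J)>0$, we output
\[
\Gamma(J)=J\cup\{i\notin J:\ \rho(J\cup\{i\})\ge\tfrac23\rho(J)\}.
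\]
Each $F\supseteq J$ has $\ell-j$ elements outside $J$, and $\binom{d-j-1}{\ell-j-1}=\frac{\ell-j}{d-j}\binom{d-j}{\ell-j}$. Therefore
\[
\sum_{i\notin J}\rho(J\cup\{i\})=(d-j)\,\rho(J).
\]
It follows that $|\Gamma(J)|\le j+\frac32(d-j)\le\frac32d$.

Let $B$ be leading. By Lemma~\ref{lem:shadow}, $\rho(\emptyset)\le m$, and $\rho(J)\ge1$ for all $J\subseteq B$ of size at most $\ell$. Start with $J=\emptyset$. While $B\setminus\Gamma(J)$ is nonempty, add one of its elements to $J$. After $j$ additions, $1\le\rho(J)\le(2/3)^jm$, which forces $j<\ell$. So the process is well defined, and it stops with $B\subseteq\Gamma(J)$.
\end{proof}

\begin{lemma}\label{lem:list}
For $n\ge2$, a list that contains all leading sets can be computed deterministically in time $n^{O(\log m\log n)}$ times a polynomial in the encoding length of the system and the costs.
\end{lemma}
\begin{proof}
If $\min\{d,n-d\}<\ell$, list all $d$-sets. There are at most $n^\ell$ of them. Otherwise we may assume that $\ell\le d\le n/2$, by passing to the system of Lemma~\ref{lem:dual}(b) if necessary and complementing the output. Recurse on the restriction to each set of Lemma~\ref{lem:container} that has at least $d$ elements, and return the union of the lists. By Lemma~\ref{lem:dual}(a), no leading set is missed.

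Each restriction has at most $3d/2\le3n/4$ columns, and $m$ does not change. The recursion therefore has depth $O(\log n)$ and branching at most $n^\ell$. At each node, $\cF$ is found by Gaussian elimination on at most $n^\ell$ vectors of length at most $mn^\ell$. The entries of a kernel basis can be taken to be minors, up to sign, so each level multiplies the length of the entries by at most $n^{O(1)}$. Over all levels this contributes a factor $n^{O(\log n)}$.
\end{proof}

\subsection{Exact algorithm for \textbf{Q.2} with small profits}\label{sec:exact}

We use the following result of \citet[Lemma~3.7]{fgt}. In deterministic time $n^{O(\log n)}$, one can construct $n^{O(\log n)}$ weight functions on the edges of $K_{n,n}$, with nonnegative integer values at most $n^{O(\log n)}$. Every spanning subgraph that has a perfect matching has a unique minimum weight perfect matching under at least one of them.

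\begin{lemma}\label{lem:exact}
Let $N\ge2$. If the graph has at most $N$ vertices and the profits are integers in $[0,N]$, then \textbf{Q.2} can be solved exactly and deterministically in time $2^{O(\log^3N)}\poly(b)$. The costs may be encoded in binary.
\end{lemma}
\begin{proof}
Give each position a private dummy product of cost $0$, joined to it by an edge of profit $0$. We may then require that every position be filled. Let $U=\{1,\dots,n\}$ be the set of all products and let $d$ be the number of positions, so that $d\le n\le N$. For a $d$-set $B$, let $\nu(B)$ be the maximum profit of a perfect matching between $B$ and the positions, or $-\infty$ if there is none.

Put $\hat c_i=2^nc_i+2^{i-1}$. These costs have distinct subset sums, and $\hat c(B)\le\hat c(B')$ implies $c(B)\le c(B')$. Let $s$ be the optimal profit, and let $B^*$ minimize $\hat c$ among the sets with $\nu(B)\ge s$. Then $c(B^*)\le C$, and hence $\nu(B^*)=s$.

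By complementary slackness, the perfect matchings of profit $s$ on $B^*$ are exactly the perfect matchings of a subgraph, namely that of the tight edges of an optimal dual solution. Extend it to a spanning subgraph of $K_{n,n}$ by joining $U\setminus B^*$ to $n-d$ new vertices with disjoint edges. Then, for one of the weight functions $\omega$ above, exactly one of the perfect matchings of profit $s$ on $B^*$ has minimum $\omega$-weight.

Let $A(y)$ be the $d\times n$ matrix whose entry $(t,i)$ is $2^{\omega(i,t)}y^{p(i,t)}$ if $(i,t)$ is an edge, and $0$ otherwise. The coefficient of $y^s$ in $\det A(y)[B^*]$ is a signed sum of powers of two in which the smallest power occurs once. It is therefore nonzero. If $\hat c(B)<\hat c(B^*)$, then $\nu(B)<s$, so the coefficient of $y^s$ in $\det A(y)[B]$ is zero. Thus the polynomial of $B^*$ is not in the span of the polynomials of the cheaper sets. All these polynomials have degree less than $m=N^2+1$, so evaluation at $1,\dots,m$ is an injective linear map on their span. Hence $B^*$ is leading for the system $A(1),\dots,A(m)$ and the costs $\hat c$.

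The algorithm applies Lemma~\ref{lem:list} to this system for every $\omega$ in the family. It computes $\nu(B)$ for each listed set with $c(B)\le C$ and returns the best matching found. There are $N^{O(\log N)}$ systems, and their entries have $N^{O(\log N)}$ bits, which gives the time bound.
\end{proof}

\subsection{Approximation algorithm for \textbf{Q.2}}\label{sec:approx}

Fix an integer $q\ge2$. Scale the profits to integers, and delete all products of cost above $C$ and all edges of profit $0$. We may assume that an edge remains. Let $p_{\max}$ be the largest profit and $\OPT$ the optimal value, so that $1\le p_{\max}\le\OPT\le|\cP|p_{\max}$. By trying the values $2^jp_{\max}$, we may assume that we know a number $V$ with $\OPT\le V\le2\OPT$.

\medskip\noindent\textbf{Step 1: Reference matchings.}
We first find a matching that uses almost the same products as a nearly optimal one.

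\begin{lemma}\label{lem:reference}
In time $\poly(b,q)$ we can compute a list of matchings, not necessarily feasible, such that some $R$ in the list and some feasible matching $M$ satisfy:
\begin{itemize}
\item[(i)] $p(M)\ge(1-2/q)\OPT$;
\item[(ii)] $|\cO(M)\triangle\cO(R)|\le2q$;
\item[(iii)] no matching whose products lie in $\cO(R)$ has larger profit than $R$.
\end{itemize}
\end{lemma}
\begin{proof}
Order the products by nondecreasing cost. Put $\lambda_j=(1+1/q)^j/(q(C+1))$ for $j=0,1,\dots$, up to the first value above $p_{\max}$. We define a sequence of price vectors $z$. It starts at $\lambda_0c$, and it passes from $\lambda_jc$ to $\lambda_{j+1}c$ by raising one coordinate at a time. For a prefix $\cO'$ of the order, let $R(z)$ be the matching between $\cO'$ and $\cP$ that has maximum weight for the weights $p(i,t)-z_i$. To break ties, number the edges and maximize the sum of $2^e$ over the edges $e$ of the matching. The list consists of $\emptyset$ and all $R(z)$, for all prefixes. Its members satisfy (iii) because prices are nonnegative.

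We need one observation. Suppose that two weighted graphs agree except on edges that meet a vertex set $Z$. Then every component of the symmetric difference of their optimal matchings meets $Z$. Otherwise, switching that component would improve one of the two matchings, either in weight or in the tie-breaking rule.

Take an optimal solution of \textbf{Q.2}. If it has at most $q$ edges, let it be $M$ and let $R=\emptyset$. Otherwise write it as $H\cup M'$, where $H$ consists of the $q$ edges whose products come last. Let $T$ be the set of positions of $H$, let $\theta$ be the least cost of a product of $H$, and let $\cO'$ consist of the products that precede all products of $H$. Products in $\cO'$ cost at most $\theta$. Define $R_T(z)$ in the same way as $R(z)$, but with the positions in $T$ deleted. The observation has two consequences.

First, every component of $R(z)\triangle R_T(z)$ is a path with an end in $T$. So the product sets of these two matchings differ in at most $q$ products. Second, one step of the price sequence changes $R_T(z)$ along at most one alternating path or cycle. So at most one product enters and at most one leaves, and the cost changes by at most $\theta$.

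At the last price vector, $c(R_T(z))=0$. Let $z$ be the first vector with $c(R_T(z))\le c(M')+\theta$, and put $Y=R_T(z)$. Write $z(\cdot)$ for the total price of the products of a matching. Comparing $Y$ with $M'$ and with $\emptyset$ gives
\begin{equation}\label{eq:price}
p(Y)-z(Y)\ge p(M')-z(M')\qquad\text{and}\qquad p(Y)\ge z(Y).
\end{equation}
If $z$ is the initial vector, then $z(M')\le1/q$, so $p(Y)\ge p(M')-\OPT/q$. Otherwise the second consequence gives $c(Y)>c(M')$. Since $\lambda_jc\le z\le(1+1/q)\lambda_jc$ for some $j$, we get $z(M')\le(1+1/q)z(Y)$. By \eqref{eq:price}, $p(Y)\ge p(M')-p(Y)/q$, and again $p(Y)\ge p(M')-\OPT/q$.

Let $M$ be $Y\cup H$ without the least profitable edge of $H$. Removing this edge saves a cost of at least $\theta$ and loses a profit of at most $\OPT/q$. So $M$ is feasible and satisfies (i). With $R=R(z)$, the first consequence gives (ii).
\end{proof}

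\noindent\textbf{Step 2: Fixing the light edges.}
Put $\tau=V/q^2$ and $\kappa=q^2+6q$. For a matching $R$ in the list, let $L$ be the set of its edges of profit at most $\tau$.

\begin{lemma}\label{lem:light}
For the matchings $R$ and $M$ of Lemma~\ref{lem:reference}, there is a feasible matching $M^\circ$ with
\[
p(M^\circ)\ge p(M)-4q\tau,\qquad |L\setminus M^\circ|\le4q,\qquad |M^\circ\setminus L|\le\kappa .
\]
\end{lemma}
\begin{proof}
We modify $M$ separately on each component of $M\triangle R$. If a component contains no product of $\cO(M)\triangle\cO(R)$, then its $M$-edges and its $R$-edges use the same products. Replace the former by the latter. By (iii), the profit does not decrease.

By (ii), at most $2q$ components remain, and all of them are paths. Consider one that has at least two edges of $L$. Let $e$ and $e'$ be the first and the last such edge, and let $Q$ be the subpath strictly between them. It begins and ends with an edge of $M$. Replace $M\cap Q$ by $R\cap Q$. This gives a matching and covers no new vertex. To bound the loss, remove $e$, $e'$ and $R\cap Q$ from $R$, and insert $M\cap Q$. The result is a matching whose products lie in $\cO(R)$, so (iii) gives $p(M\cap Q)\le p(R\cap Q)+2\tau$.

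Let $M^\circ$ be the final matching. It is feasible because $\cO(M^\circ)\subseteq\cO(M)$. On each path it loses a profit of at most $2\tau$ and misses at most two edges of $L$. This proves the first two bounds.

Every product of $M^\circ\setminus L$ lies in $\cO(M)\setminus\cO(R)$, in $\cO(L\setminus M^\circ)$, or in $\cO(R\setminus L)\cap\cO(M)$. The first two sets have at most $2q$ and $4q$ elements. The edges of $R$ at the third set form a feasible matching, and each has profit above $\tau$. So there are at most $\OPT/\tau\le q^2$ of them.
\end{proof}

Obtain $L'$ from $L$ by deleting the $4q$ edges with the most expensive products, or all edges if there are fewer. The \emph{residual instance} has the original graph and costs. Its capacity is $C'=C-c(L')$, and its profits are
\[
p'(e)=p(e)-\sum_{e'\in L':\ e'\cap e\ne\emptyset}p(e'),
\]
where edges are viewed as pairs of vertices. We skip $R$ if $C'<0$. Given a matching $X$ with $c(X)\le C'$, add to it the edges of $L'$ that share no vertex with it. This \emph{completion} of $X$ is feasible, and its profit is at least $p(L')+p'(X)$.

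Now take $X^\circ=M^\circ\setminus L$, which has at most $\kappa$ edges. Since $L\cap M^\circ$ omits at most $4q$ edges of $L$, we have $c(L')\le c(L\cap M^\circ)$, and hence $c(X^\circ)\le C'$. The only edges of $L$ that can meet $X^\circ$ are those of $L\setminus M^\circ$, and each is charged at most twice. So $p'(X^\circ)\ge p(X^\circ)-8q\tau$. Also, $p(L')\ge p(L\cap M^\circ)-4q\tau$. Together with Lemma~\ref{lem:light}, these bounds give
\begin{equation}\label{eq:residual}
p(L')+p'(X^\circ)\ge p(M^\circ)-12q\tau\ge p(M)-16V/q .
\end{equation}

\noindent\textbf{Step 3: Shrinking the residual instance.}
Put $\delta=V/(q\kappa)$. Give each edge the \emph{value} $\lfloor p'(e)/\delta\rfloor$, and delete the edges whose value is not positive. Since $p'(e)\le V$, the remaining values lie in $\{1,\dots,q\kappa\}$. For each value, scan its edges by nondecreasing product cost. Keep an edge unless $2\kappa^2$ edges of this value have already been kept, or one of its ends already meets $\kappa$ kept edges of this value.

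\begin{lemma}\label{lem:sparse}
For every matching $X$ of at most $\kappa$ edges of positive value, there is a matching of kept edges with the same total value and no larger cost.
\end{lemma}
\begin{proof}
Let $e\in X$ be an edge that was not kept. It suffices to find a kept edge of the same value that was scanned before $e$ and is disjoint from $X\setminus\{e\}$, since we can then replace such edges one at a time.

Suppose that $2\kappa^2$ edges had been kept. The at most $2\kappa-2$ vertices of $X\setminus\{e\}$ meet at most $\kappa$ of them each, so one of them is available. Otherwise an end of $e$ met $\kappa$ kept edges. Their other ends are distinct and lie on one side of the graph, where $X\setminus\{e\}$ covers at most $\kappa-1$ vertices. Again one of them is available.
\end{proof}

\noindent\textbf{Putting it all together.}
For each $V$ and each $R$, apply Lemma~\ref{lem:exact} to the graph formed by the kept edges, with their values as profits and with capacity $C'$. Return the most profitable completion of the resulting matchings.

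\begin{theorem}\label{thm:knapsack}
Suppose that $\cI$ is defined by one knapsack constraint. For every $\epsilon\in(0,1)$, a feasible $(1-\epsilon)$-approximate solution of \textbf{P.2} can be computed deterministically in time $2^{O(\log^3(2/\epsilon))}\poly(b)$, where the polynomial does not depend on $\epsilon$. The same holds for \textbf{P.5} and \textbf{Q.2}.
\end{theorem}
\begin{proof}
Take $q=\lceil36/\epsilon\rceil$. Each small instance has at most $2q\kappa^3=O(q^7)$ edges and profits at most $q\kappa$. Lemma~\ref{lem:exact} solves it in time $2^{O(\log^3q)}\poly(b)$, and there are $\poly(b,q)$ such instances. Every completion is feasible.

Consider the correct $V$ and the matching $R$ of Lemma~\ref{lem:reference}, and let $X$ be the optimal solution of their small instance. Apply Lemma~\ref{lem:sparse} to the edges of $X^\circ$ that have positive value. This gives $p'(X)\ge p'(X^\circ)-\kappa\delta=p'(X^\circ)-V/q$. By \eqref{eq:residual} and Lemma~\ref{lem:reference}(i), the completion of $X$ has profit at least
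\[
(1-2/q)\OPT-17V/q\ \ge\ (1-36/q)\OPT\ \ge\ (1-\epsilon)\OPT .
\]
This proves the claim for \textbf{Q.2}. Lemma~\ref{lem:linear} with $\alpha=1-36/q$ gives it for \textbf{P.5}, and Theorem~\ref{thm:reduction} then gives it for \textbf{P.2}.
\end{proof}

\section{Conclusion}

Under the MNL model with reserved positions, sponsored products do not make constrained assortment planning harder to approximate. A matroid constraint can be handled exactly, and a knapsack constraint can be handled deterministically in time quasi-polynomial in $1/\epsilon$. Our knapsack scheme is not fully polynomial, and it does not cover a knapsack and a matroid imposed together. Making it fully polynomial would require a faster version of Lemma~\ref{lem:list} and a replacement for the isolating weights. The second task is related to the deterministic representation of transversal matroids, which is discussed by \citet{koana}.

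\section{Appendix}

The next lemma is standard in fractional programming \citep{megiddo,hashizume}. We include a proof for our setting.

\begin{lemma}\label{lem:linear}
Let $\cI$ be downward closed and let $\alpha\in(0,1]$ be rational. Given an $\alpha$-approximation algorithm for \textbf{Q.1}, we can compute an $\alpha$-approximate solution of \textbf{P.5}. The number of calls and the additional time are polynomial in the lengths of the input and of $\alpha$.
\end{lemma}
\begin{proof}
Let $g^*$ be the optimal value of \textbf{P.5}. For $\lambda>0$, run the algorithm with the profits $\max\{0,(r_i-\lambda)w(i,t)\}$, and delete the edges of profit zero from its output. Since $\cI$ is downward closed, this gives a feasible $M$ with
\[
a(M)-\lambda w(M)\ge\alpha\max_{M'\text{ feasible}}\big(a(M')-\lambda w(M')\big).
\]
Say that $\lambda$ \emph{succeeds} if $a(M)-\lambda w(M)\ge\alpha\lambda u$. In that case $g_u(M)\ge\alpha\lambda$. Every $\lambda\le g^*$ succeeds, because the maximum above is then at least $\lambda u$.

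Bisect the interval $[0,1+\max_ir_i]$, raising $\mathit{lo}$ on success and lowering $\mathit{hi}$ otherwise. Throughout, $\mathit{hi}>g^*$, and we hold a feasible $M$, initially empty, with $g_u(M)\ge\alpha\cdot\mathit{lo}$. Write $u=u_1/u_2$ and $\alpha=\alpha_1/\alpha_2$ with positive integers, and put $D'=u_1+u_2\sum_{i,t}w(i,t)$. Every value of $g_u$ is a fraction with denominator at most $D'$. So a value below $\alpha g^*$ is below it by at least $1/(\alpha_2D'^2)$. Once $\mathit{hi}-\mathit{lo}$ is smaller than this number, $g_u(M)\ge\alpha g^*$.
\end{proof}

\end{document}
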